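# Multi-Objective Multi-Agent Bandits: The Minimax Cost of Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ agents who share $K$ arms, receive heterogeneous vector rewards, and communicate over a random graph. Wang and Xu introduced this model and stated a Nash Social Welfare (NSW) regret bound with leading term $\tilde O(N^2KT^{3/4}/\sqrt p)$, where $p$ is the link probability. They argued that the exponent $3/4$ is unavoidable. We propose **Capped NSW UCB Gossip** and prove that its expected regret is
$$O\big(N(\sqrt{KT}+K\log K+\tau)\big),$$
where $\tau$ is the expected flooding time of the network. We also prove lower bounds. For $T\ge K\log^2K$, the minimax regret on Erdős–Rényi networks is $\Theta(N\min\{T,\sqrt{KT}+\tau\})$ for every $p$, with no logarithmic gap. On an arbitrary base graph, the only gap is a factor $\log(2+N/K)$ on $\tau$. For large $T$ the minimax Pareto regret is $\Theta(\sqrt{NKT})$. Fairness therefore costs a factor $\Theta(\sqrt N)$ and leaves the exponent of $T$ unchanged.

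## 1 Introduction

In a cooperative bandit problem, several agents learn about the same actions and exchange what they observe. When rewards are heterogeneous, an action is judged by its average reward over the network, which no agent can estimate alone. When rewards are also vectors, agents may disagree about how to weigh the coordinates. Nash Social Welfare settles this disagreement by selecting the lottery over actions that maximizes the product of the agents' utilities.

Wang and Xu [1] combined these features in the multi-objective multi-agent multi-armed bandit (MO-MA-MAB). Their Theorem 2 states that, with high probability, the NSW regret of their algorithm is
$$O\Big(\frac{N^2K}{\sqrt p}\sqrt{\log(NKT)}\;T^{3/4}+N^2K\log^{3/2}T+\frac{N^3\log T}{1-\rho}\Big),\tag{1}$$
where $1-\rho$ is a spectral gap. They contrast this with a $\sqrt T$ rate for Pareto regret and interpret the difference as the cost of fairness. We know of no later improvement of (1).

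This leaves two questions. (1) What is the optimal NSW regret in terms of the horizon, the arms, the agents and the network? (2) How much harder is fair learning than efficient learning?

### 1.1 Contributions

For fair learning, we replace (1) by $O(N(\sqrt{KT}+K\log K+\tau))$ in expectation (Theorem 1). The leading term has no logarithm and does not depend on the network or the reward dimension. The network term does not depend on $T$ or $K$, and the agents need not know the graph or $p$. A high-probability version also holds when estimates are exchanged only through the averaging matrices of [1] (Theorem 2).

For optimality, we prove lower bounds for the statistical term and the network term (Theorem 4). Together with Theorem 1, they determine the minimax regret up to constants on Erdős–Rényi networks, on all static networks, and on all networks when $K\ge N$, provided $T\ge K\log^2K$.

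For efficient learning, the same algorithm attains the minimax Pareto rate and sharpens Theorem 1 of [1] (Corollary 3).

The main new device is a welfare program with two copies of each arm. One copy is optimistic and has a capped probability, and the other is pessimistic and has no cap. Appendix A.1 reviews related work and credits the ideas we borrow.

## 2 Problem Formulation

There are $N$ agents, $K\ge2$ arms and a known horizon $T$. Let $\mathcal P_m$ be the probability simplex in $\mathbb R^m$. In round $t$, agent $i$ chooses $q_i^t\in\mathcal P_K$, privately draws $a_i^t\sim q_i^t$, and observes $X_{i,a_i^t}(t)\in[0,1]^D$. Rewards are i.i.d. over time, independent across agents, and independent of the network. Their coordinates may be dependent. Write $\mu_{i,k}=\mathbb EX_{i,k}(t)$ and $\mu_k=\frac1N\sum_i\mu_{i,k}$.

At the end of round $t$, agents exchange messages along the edges of $\mathcal G_t$. This graph keeps each edge of a connected base graph $\mathcal G$ on $V=[N]$ with probability $p>0$, independently over edges and rounds. A complete $\mathcal G$ gives the classical Erdős–Rényi model.

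Say that $v$ *reaches* $i$ by round $t$ if there is a sequence $v=v_0,\dots,v_t=i$ in which, for each $s$, either $v_s=v_{s-1}$ or $\{v_{s-1},v_s\}\in\mathcal G_s$. Let $\theta(U,i)$ be the first $t\ge0$ by which every $v\in U$ reaches $i$. The flooding time and its mean are
$$\theta=\max_i\theta(V,i),\qquad \tau=\mathbb E\theta .$$
A Chernoff bound along shortest paths gives $\tau=O((\operatorname{diam}\mathcal G+\log N)/p)$.

The averaging matrix of [1, 2] is $W_t=I-\mathrm{Lap}(\mathcal G_t)/N$. With $J=\mathbf 1\mathbf 1^\top/N$, put $\rho=\|\mathbb EW_t^2-J\|_2<1$. Since $\rho\le\mathbb E\|W_t-J\|_2$, this is no larger than the parameter in (1).

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are absolute. Square roots and positive parts of vectors are taken coordinatewise.

### 2.1 Multi-Objective Pareto Setting

The Pareto gap $\Delta_k$ is the infimum of the $\epsilon>0$ for which no mean $\mu_l$ dominates $\mu_k+\epsilon\mathbf 1$. The Pareto regret is $\mathrm{Reg}_T=\sum_{i,t}\Delta_{a_i^t}$.

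### 2.2 Nash Social Welfare Setting

There are preference vectors $w_1,\dots,w_n\in\mathcal P_D$, each initially known to at least one agent. The agents know $n$ and $N$. **The setting of [1] is $n=N$.** We allow any $n$ because $n=1$ will cover Pareto regret, and $N=1$ covers the centralized model of [3, 4].

Define loss columns $\ell_k\in[0,1]^n$ by $\ell_{jk}=1-w_j^\top\mu_k$, and let $\Phi(x)=\prod_{j=1}^n(1-x_j)$. Then $\mathrm{NSW}(q)=\Phi(\sum_kq_k\ell_k)$. For a maximizer $q^*$, put
$$\mathrm{gap}(q)=\mathrm{NSW}(q^*)-\mathrm{NSW}(q),\qquad R_T=\sum_{i=1}^N\sum_{t=1}^T\mathrm{gap}(q_i^t).$$

## 3 Capped NSW UCB Gossip

If all agents sample from the same distribution, their observations can be pooled despite heterogeneity. Agreeing on a distribution takes time, so it should change rarely. Plain optimism is then dangerous, because a whole phase may be spent on one poorly known arm. Our algorithm limits the probability that an arm can receive on the strength of its optimistic estimate.

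### 3.1 Methodology

The parameters are an integer $B$ and nonnegative radii $\gamma,\gamma_0,\gamma_1,\dots$. Put $h=NB/(nK)$. Every tuning below satisfies
$$h\ge\max\{1,\gamma^2,\gamma_0^2,\gamma_1^2,\dots\}.\tag{2}$$

> **Algorithm 1: Capped NSW UCB Gossip (agent $i$)**
>
> **Phase 0.** Play the uniform distribution until all preference vectors have arrived. Preference vectors are forwarded along every active edge.
>
> **Phase $b=1,2,\dots$**
> 1. Let $q^1$ be uniform. For $b\ge2$, compute $q^b$ from (3).
> 2. Play $q^b$ for $B$ *sampling rounds*. After pulling arm $k$ and observing $X$, draw a $\mathrm{Bernoulli}(1-w_j^\top X)$ bit for each $j$. Add it to entry $(j,k)$ of an initially zero $n\times K$ *report*.
> 3. Keep playing $q^b$, ignoring the rewards, until the sum of all $N$ reports of phase $b$ is known.

For $b\ge2$, let $S^b$ be the sum of all reports from phases before $b$. The *exposure* and *level* of arm $k$ are
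$$u_k^b=K\sum_{b'<b}q_k^{b'}\ge1,\qquad r_k^b=\lfloor\log_2u_k^b\rfloor .$$
We omit $b$ when it is clear. With $\varepsilon_r=(nh2^r)^{-1/2}$ and $r=r_k$, set
$$\hat\ell_{jk}=\min\Big\{1,\frac{S_{jk}}{nhu_k}\Big\},\qquad \ell^-_{jk}=\Big(\sqrt{\hat\ell_{jk}}-\gamma_r\varepsilon_r\Big)_+^2,\qquad \ell^+_{jk}=\min\Big\{1,\sqrt{\hat\ell_{jk}}+\gamma\varepsilon_r\Big\}^2 .$$
The plan is $q^b=\alpha+\beta$, where $(\alpha,\beta)$ solves
$$\max\ \Phi\Big(\sum_k(\alpha_k\ell_k^-+\beta_k\ell_k^+)\Big)\quad\text{subject to}\quad\alpha,\beta\ge0,\quad\sum_k(\alpha_k+\beta_k)=1,\quad\alpha_k\le\frac{u_k}{K}.\tag{3}$$
The geometric mean $\Phi^{1/n}$ is concave, so this is a convex program. All agents break ties by the same deterministic rule.

Since $\ell_k^-\le\ell_k^+$, we may take $\alpha_k=\min\{q_k,u_k/K\}$. Call arm $k$ *saturated* if $q_k\ge u_k/K$. An unsaturated arm has $\beta_k=0$ and a slack cap. A saturated arm at least doubles its exposure.

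Step 3 has two implementations.

- **Relaying.** Agents forward the reports they hold, labeled by source and phase. Each agent advances as soon as it has all $N$ reports, so agents need not change phase together.
- **Averaging.** Phase 0 and each step 3 last exactly $d$ rounds. Agent $i$ initializes $z_i$ to its report, repeats $z_i\leftarrow\sum_l[W_t]_{il}z_l$, and finally rounds $Nz_i$ to the nearest integer matrix. These messages contain $nK$ numbers, as in [1].

### 3.2 Analysis

We outline the argument here and give complete proofs in Appendices A.2 and A.3.

#### 3.2.1 Key Decomposition and Error Bounds

At most $M=\lceil T/B\rceil$ phases after phase 0 begin by time $T$. Let
$$\Gamma=\sum_{b=1}^M\mathrm{gap}(q^b).$$
The plans depend only on the samples, and the phase lengths depend only on the graphs. This gives $\mathbb ER_T\le N\tau+N(B+2\tau)\,\mathbb E\Gamma$. The main step is to show that $\mathbb E\Gamma=O(1)$ when $B$ is about $\sqrt{nKT/N}$.

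To do so, we compare the solution of (3) with a copy of $q^*$ that uses pessimistic columns exactly on the saturated arms. Each arm is saturated at most once per level, so the cost of the caps is a geometric series. Moreover, first-order optimality shows that every column in use has loss at most $9$ when weighted by the gradient of $\Phi$. This controls the estimation error of each arm separately.

#### 3.2.2 Regret Bound

Write $\log_+x=\max\{\log x,0\}$.

**Theorem 1 (Expected NSW regret).** *Run Algorithm 1 with relaying and*
$$B=\Big\lceil\max\Big\{\sqrt{nKT/N},\ 2nK\log K/N\Big\}\Big\rceil,\qquad\gamma^2=2\log K,\qquad\gamma_r^2=2\log_+(h/2^r).$$
*On every instance,*
$$\mathbb ER_T\le C\big(\sqrt{nNKT}+nK\log K+N\tau\big).$$
*In particular, $\mathbb ER_T\le CN(\sqrt{KT}+K\log K+\tau)$ when $n=N$.*

**Theorem 2 (High-probability NSW regret).** *Let $\delta\in(0,1]$ and $L=\log(4nNK^2T/\delta)$. Take $\gamma^2=\gamma_r^2=L$ and $B=\lceil\max\{\sqrt{nKTL/N},\,nKL/N\}\rceil$. With relaying, with probability at least $1-\delta$,*
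$$R_T\le C\big(\sqrt{nNKTL}+nKL+N\tau L\big).$$
*With averaging and $d=\lceil\log(10nKN^3T^3/\delta)/(1-\rho)\rceil$, the same bound holds with $\tau$ replaced by $1/(1-\rho)$.*

**Corollary 3 (Pareto regret).** *Run Algorithm 1 with relaying, $n=1$ and $w_1=(1,0,\dots,0)$.*

*(a) The tuning of Theorem 1 gives $\mathbb E\,\mathrm{Reg}_T\le C(\sqrt{NKT}+K\log K+N\tau)$.*

*(b) If $\tau$ is known, take $\gamma^2=\gamma_r^2=L=\log(4NK^2T^2)$ and $B=\lceil\max\{KL/N,\tau\}\rceil$. Then*
$$\mathbb E\,\mathrm{Reg}_T\le C\Big(\sum_{k:\Delta_k>0}\frac L{\Delta_k}+KL+N\tau\Big).$$

#### 3.2.3 Discussion and Comparison

Take $n=N$ and $\delta=(N^2KT)^{-2}$, the confidence level of [1]. With averaging, Theorem 2 gives
$$R_T=O\Big(N\sqrt{KT\log(NKT)}+NK\log(NKT)+\frac{N\log(NKT)}{1-\rho}\Big).$$
The leading term is smaller than that of (1) by a factor $N\sqrt{K/p}\;T^{1/4}$.

For $N=1$, Theorem 1 gives $O(\sqrt{nKT}+nK\log K)$. This removes, in expectation, the logarithms from the leading term of the $\tilde O(\sqrt{nKT}+nK)$ bound of Jones, Nguyen and Nguyen [4]. Their second bound, $\tilde O(\sqrt{KT}+n^2K)$, uses concentration across utilities. Theorem 4(a) shows that it cannot extend to our model, where all utilities are computed from one sample.

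Corollary 3(b) removes the factor $N$ from the leading term of [1, Theorem 1]. That leading term already follows by applying Liu et al. [2] to one coordinate. The gain over [2] is the network term $N\tau$, which replaces their
$$\frac{N^2\log T}{p\lambda}+\frac{KN^2\log(NT)}p,$$
where $\lambda$ is the algebraic connectivity of $\mathcal G$.

## 4 Lower Bounds

### 4.1 Methodology

Both constructions use utilities within $O(1/n)$ of one. In this range, changing every utility by $1/n$ changes the Nash product by a constant. The first construction hides a slightly better arm among arms that rarely fail. The second lets a single agent spoil an arm, so that choosing well requires hearing from up to $K-1$ particular agents. The proofs are in Appendix A.4.

### 4.2 Analysis

#### 4.2.1 Regret Bound

Let $\kappa=1$ if $\mathcal G$ is complete or $p=1$, and let $\kappa=\log(2+N/K)$ otherwise.

**Theorem 4 (Lower bounds).** *Fix the network, the preferences and any algorithm, with no limit on message size.*

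*(a) Some instance has $\mathbb ER_T\ge\frac1{64}\min\{NT,\sqrt{nNKT}\}$. Some instance has $\mathbb E\,\mathrm{Reg}_T\ge\frac1{64}\min\{NT,\sqrt{NKT}\}$.*

*(b) If $n=N\ge2$, some instance has $\mathbb ER_T\ge cN\min\{T,\tau/\kappa\}$.*

Combining Theorems 1 and 4 with the trivial bound $R_T\le NT$ gives the main conclusion.

**Corollary 5 (Minimax NSW regret).** *For $n=N\ge2$ and $T\ge K\log^2K$,*
$$cN\min\{T,\sqrt{KT}+\tau/\kappa\}\ \le\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb ER_T\ \le\ CN\min\{T,\sqrt{KT}+\tau\}.$$

#### 4.2.2 Discussion and Comparison

The two sides agree up to a constant if $\mathcal G$ is complete, if $p=1$, if $K\ge N$, or if $T\ge\tau^2/K$. On any fixed network and for large $T$, the minimax regret is $\Theta(N\sqrt{KT})$ for NSW and $\Theta(\sqrt{NKT})$ for Pareto efficiency. The separation in the exponent of $T$ proposed in [1] therefore does not occur.

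Two gaps remain. We do not determine whether the term $K\log K$ is needed when $T<K\log^2K$, and we do not close the factor $\kappa$ on general base graphs. The paper is theoretical and reports no experiments.

## A Technical Appendices

### A.1 Related Work

**MA-MAB.** Liu et al. [2] study scalar rewards in the network model used here. Qiu, Zhang and Cesa-Bianchi [6] hold a distribution fixed while gossip mixes a block of observations, and our phases follow that pattern. Peng [7] floods source-labeled records. Lower bounds based on propagation time appear in [7, 8] for other objectives.

Hossain, Micha and Shah [3] introduced NSW regret and a Lipschitz bound for the Nash product, which Lemma 6(a) refines. Jones et al. [4] are the closest methodological predecessor. From them we take entrywise optimism, which preserves log-concavity, and confidence radii that shrink as utilities approach one. The geometric-mean regret of [5] is a different objective with different rates.

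**MO-MAB.** Pareto regret is due to Drugan and Nowé [18]. The observation that learning one coordinate controls it appears in [9, 10]. We use that observation in Corollary 3, which makes no claim to cover the whole Pareto front.

**MO-MA-MAB.** The model, and the idea of simulating other agents' rewards from their preferences, are due to Wang and Xu [1].

**Single-agent techniques.** The $\log_+$ radius comes from MOSS [11], geometric growth of sample counts from UCB2 [12], and Bernoulli rounding from [17]. Theorem 4(a) adapts the change-of-measure argument of [13]. For scalar bandits, elimination gives delay penalties with no factor $K$ [14, 15]. It does not apply directly to NSW, whose optimum is a mixture with unknown weights. Optimistic and pessimistic estimates are combined in [16] for a different purpose.

### A.2 Regret Bound for Capped NSW UCB Gossip

Generate the randomness of the sampling rounds in advance, indexed by agent, phase and position within the phase. This preserves the law of the process, because the graphs alone determine which rounds are sampling rounds. The plans $q^1,\dots,q^M$ computed from exact sums are then independent of the graphs. We let the process continue past $T$ so that all of them are defined.

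For $x,y\in[0,1]^n$, put
$$\omega_j(x)=\prod_{l\ne j}(1-x_l)=-\partial_j\Phi(x),\qquad H(x,y)=\big\|(\sqrt y-\sqrt x)_+\big\|_2 .$$
For $t\ge0$, put $\psi(t)=2t+t^2$.

**Lemma 6.** *For $x,y,\omega\in[0,1]^n$:*

*(a) $\Phi(y)\ge\Phi(x)-\omega(x)\cdot(y-x)_+$.*

*(b) $\omega(x)\cdot x\le1$.*

*(c) $\omega\cdot(y-x)_+\le2\sqrt{\omega\cdot x}\,H(x,y)+H(x,y)^2$.*

*Proof.* (a) Let $z=\max\{x,y\}$ coordinatewise. Then $\Phi(y)\ge\Phi(z)$, and
$$\Phi(x)-\Phi(z)=\sum_j(z_j-x_j)\prod_{l<j}(1-z_l)\prod_{l>j}(1-x_l)\le\omega(x)\cdot(z-x).$$

(b) The left side is the probability that exactly one of $n$ independent events with probabilities $x_j$ occurs.

(c) With $e=(\sqrt y-\sqrt x)_+$, we have $(y_j-x_j)_+=2\sqrt{x_j}\,e_j+e_j^2$. Apply Cauchy–Schwarz and $\omega_j^2\le\omega_j\le1$. ∎

Next define the largest normalized error at each level, with $\max\emptyset=0$:
$$Z_{jkr}=\max\Big\{\big|\sqrt{\hat\ell^{\,b}_{jk}}-\sqrt{\ell_{jk}}\big|\big/\varepsilon_r:\ 2\le b\le M,\ r_k^b=r\Big\}.$$

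**Lemma 7.** *For all $z\ge0$, $\mathbb P(Z_{jkr}>z)\le2e^{-z^2}$.*

*Proof.* Write $\ell=\ell_{jk}$, $S_b=S^b_{jk}$ and $\nu_b=nhu_k^b=NB\sum_{b'<b}q_k^{b'}$, with $S_1=\nu_1=0$. If $\ell=0$, then $S_b=0$ almost surely. So assume $\ell>0$.

Given the earlier phases, $S_{b+1}-S_b$ is a sum of $NB$ independent Bernoulli variables. Their means add up to
$$Bq_k^b\sum_i(1-w_j^\top\mu_{i,k})=\ell(\nu_{b+1}-\nu_b).$$
Hence, for every real $\lambda$, the process $\exp(\lambda S_b-(e^\lambda-1)\ell\nu_b)$ is a nonnegative supermartingale starting at $1$.

For $x>0$, choose $e^\lambda=\sqrt{x/\ell}$. The inequality $\lambda\ge1-e^{-\lambda}$ gives
$$\lambda x-(e^\lambda-1)\ell\ge(\sqrt x-\sqrt\ell)^2.$$
Take $\sqrt x=\sqrt\ell+z\varepsilon_r$. At level $r$ we have $\nu_b\ge\varepsilon_r^{-2}$. If also $S_b/\nu_b\ge x$, the supermartingale is at least $e^{z^2}$. By Ville's maximal inequality, this happens for some $b$ with probability at most $e^{-z^2}$.

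For the lower tail, take $\sqrt x=\sqrt\ell-z\varepsilon_r$. Now $\lambda\le0$, so $S_b/\nu_b\le x$ again implies $\lambda S_b\ge\lambda x\nu_b$, and the same bound follows. If $\sqrt\ell\le z\varepsilon_r$, the lower deviation is impossible. Finally, truncation at $1$ only reduces the error. ∎

For real $t$, let
$$Y_{kr}(t)=\varepsilon_r\Big(\sum_{j=1}^n(Z_{jkr}-t)_+^2\Big)^{1/2}.$$
When arm $k$ is at level $r$, the definitions give
$$\begin{aligned}H(\ell_k,\ell_k^-)&\le Y_{kr}(\gamma_r), & H(\ell_k,\ell_k^+)&\le Y_{kr}(-\gamma),\\ H(\ell_k^-,\ell_k)&\le Y_{kr}(-\gamma_r), & H(\ell_k^+,\ell_k)&\le Y_{kr}(\gamma).\end{aligned}\tag{4}$$

Integrating Lemma 7 gives $\mathbb E(Z_{jkr}-t)_+^2\le2e^{-t^2}$ for $t\ge0$, and $\mathbb EZ_{jkr}^4\le4$. Write $\|Y\|=(\mathbb EY^2)^{1/2}$. Then, for $t\ge0$,
$$\|Y_{kr}(t)\|\le\frac{\sqrt2\,e^{-t^2/2}}{\sqrt{h2^r}},\qquad\|Y_{kr}(-t)\|\le\frac{\sqrt2+t}{\sqrt{h2^r}},\qquad\mathbb EY_{kr}(0)^4\le\frac4{(h2^r)^2}.\tag{5}$$
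The second bound uses Minkowski's inequality and the third uses Jensen's. None requires independence across $j$.

**Lemma 8 (One phase).** *Assume (2). Fix $2\le b\le M$, and let $\mathcal Q$ be the set of saturated arms. Writing $r=r_k^b$ in each summand,*
$$\mathrm{gap}(q^b)\le\sum_kq_k^*\psi(Y_{kr}(\gamma_r))+\sum_{k\in\mathcal Q}q_k^*\psi(Y_{kr}(-\gamma))+3\sum_k\alpha_k\psi(Y_{kr}(-\gamma_r))+3\sum_{k\in\mathcal Q}\psi(Y_{kr}(\gamma)).$$

*Proof.* Let $x=\sum_k(\alpha_k\ell_k^-+\beta_k\ell_k^+)$ and $x^*=\sum_kq_k^*\ell_k$.

*Step 1: the value of the program.* Define $(\alpha',\beta')$ by putting mass $q_k^*$ on $\ell_k^-$ for $k\notin\mathcal Q$, and on $\ell_k^+$ for $k\in\mathcal Q$. Let $x'$ be the resulting loss vector.

This point may violate the caps. However, a small step from $(\alpha,\beta)$ toward it is feasible, since the step decreases every $\alpha_k$ whose cap is tight. If $\Phi(x')>\Phi(x)$, concavity of $\Phi^{1/n}$ would make this step a strict improvement. Hence $\Phi(x)\ge\Phi(x')$.

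First-order optimality of $q^*$ and Lemma 6(b) show that, whenever $q_k^*>0$,
$$\omega(x^*)\cdot\ell_k=\min_l\omega(x^*)\cdot\ell_l\le\omega(x^*)\cdot x^*\le1 .$$
Apply Lemma 6(a) to $(x^*,x')$, then convexity of the positive part, then Lemma 6(c) to each column. This gives
$$\Phi(x^*)-\Phi(x)\le\sum_{k\notin\mathcal Q}q_k^*\psi(H(\ell_k,\ell_k^-))+\sum_{k\in\mathcal Q}q_k^*\psi(H(\ell_k,\ell_k^+)).\tag{6}$$

*Step 2: the columns in use.* Put $\omega=\omega(x)$. Since $\sum_kq_k\,\omega\cdot\ell_k^-\le\omega\cdot x\le1$, some arm $l$ has $\omega\cdot\ell_l^-\le1$. If $r$ is its level, then $\sqrt{\ell_l^+}\le\sqrt{\ell_l^-}+(\gamma+\gamma_r)\varepsilon_r$ coordinatewise. Minkowski's inequality and (2) give
$$\sqrt{\omega\cdot\ell_l^+}\le1+(\gamma+\gamma_r)\varepsilon_r\sqrt n\le3 .$$
Mass can be moved to the uncapped column $\ell_l^+$ from any column $v$ of positive weight. First-order optimality in (3) therefore gives $\omega\cdot v\le\omega\cdot\ell_l^+\le9$ for every such $v$.

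*Step 3: the true value of the plan.* Apply Lemma 6(a) to $(x,\sum_kq_k\ell_k)$, and split into columns as in Step 1. By Step 2 and Lemma 6(c), each column in use contributes its weight times at most $6H+H^2\le3\psi(H)$. Thus
$$\Phi(x)-\mathrm{NSW}(q^b)\le3\sum_k\alpha_k\psi(H(\ell_k^-,\ell_k))+3\sum_k\beta_k\psi(H(\ell_k^+,\ell_k)).\tag{7}$$
Add (6) and (7), and use (4) and $\beta_k\le\mathbf 1\{k\in\mathcal Q\}$. ∎

**Summing over phases.** Let $A_{kr}$ be the sum of $\alpha_k^b$ over the phases $2\le b\le M$ with $r_k^b=r$. Then
$$A_{kr}\le\frac{3\cdot2^r}K,\qquad\sum_{k,r}A_{kr}\le M-1<\frac TB.\tag{8}$$
To see the first bound, note that $K\alpha_k^b\le u_k^{b+1}-u_k^b$. So all but the last phase at level $r$ contribute at most $2^r/K$ in total. The cap bounds the last contribution by $2^{r+1}/K$.

Each arm is saturated at most once per level. Lemma 8 therefore yields
$$\Gamma\le1+E_1+E_2+3E_3+3E_4,\tag{9}$$
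where
$$\begin{aligned}E_1&=(M-1)\sum_{k,r}q_k^*\psi(Y_{kr}(\gamma_r)), & E_2&=\sum_{k,r}q_k^*\psi(Y_{kr}(-\gamma)),\\ E_3&=\sum_{k,r}A_{kr}\psi(Y_{kr}(-\gamma_r)), & E_4&=\sum_{k,r}\psi(Y_{kr}(\gamma)).\end{aligned}$$

**Lemma 9.** *Under the tuning of Theorem 1, $\mathbb E\Gamma\le C$.*

*Proof.* We have $h\ge2\log K>1$ and $\gamma_r^2\le2\log h\le h$, so (2) holds. Also $M-1<T/B\le h$.

By (2) and (5), every $Y$ in (9) has $\|Y\|\le3$, so $\mathbb E\psi(Y)\le5\|Y\|$. Put $\xi_r=2^r/h$. Then $\sqrt{h2^r}=h\sqrt{\xi_r}$ and $e^{-\gamma_r^2/2}=\min\{1,\xi_r\}$. From (5),
$$\mathbb EE_1\le5\sqrt2\sum_r\min\{\xi_r^{1/2},\xi_r^{-1/2}\},\qquad\mathbb EE_2\le15\sum_r2^{-r/2},\qquad\mathbb EE_4\le5\sqrt2\sum_r2^{-r/2}.$$
The last bound uses $e^{-\gamma^2/2}=1/K$. All three sums are bounded by absolute constants.

In $E_3$, by (5) and (8), the levels with $\xi_r\le1$ contribute in expectation at most
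$$15\sum_{r:\xi_r\le1}\sqrt{\xi_r}\Big(\sqrt2+\sqrt{2\log(1/\xi_r)}\Big)\le C .$$
The other levels have $\gamma_r=0$. Considering the cases $y\le1/h$ and $y>1/h$ shows that $\psi(y)\le3/h+3h^3y^4$. Use the second bound of (8) on the constant term and the first bound on the quartic term. These levels then contribute in expectation at most
$$\frac{3(M-1)}h+\sum_{r:\xi_r>1}3\cdot2^r\cdot3h^3\cdot\frac4{(h2^r)^2}\le3+36\sum_{r:\xi_r>1}\xi_r^{-1}\le75 .\qquad∎$$

**Proof of Theorem 1.** Let $F_0=0$, and let $F_b$ be the round in which the last report of phase $b$ is completed. Let $\theta_b$ be the flooding time of the sequence $\mathcal G_{F_b+1},\mathcal G_{F_b+2},\dots$. Each $F_b$ is a stopping time for the i.i.d. graph sequence, so $\theta_b$ has the law of $\theta$.

Every agent finishes phase $b$ by the end of round $F_b+\theta_b$, and none finishes it before the end of round $F_b$. Thus $F_b\le F_{b-1}+\theta_{b-1}+B$, and every agent spends at most $B+\theta_{b-1}+\theta_b$ rounds in phase $b\ge1$. Hence
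$$R_T\le N\theta_0+N\sum_{b=1}^M(B+\theta_{b-1}+\theta_b)\,\mathrm{gap}(q^b).\tag{10}$$
The plans are independent of the graphs, so $\mathbb ER_T\le N\tau+N(B+2\tau)\,\mathbb E\Gamma$.

Now apply Lemma 9 and $NB\le\sqrt{nNKT}+2nK\log K+N$. The last term is absorbed, since $\tau\ge1$ when $N\ge2$. ∎

**Proof of Theorem 2.** Here $h\ge L\ge1$, so (2) holds, and $M-1\le h/L$. Let $\mathcal E$ be the event that every $Z_{jkr}$ is at most $\sqrt L$. Since $u_k^b\le KT$, at most $KT$ levels can occur. Lemma 7 gives
$$\mathbb P(\mathcal E^c)\le2nK^2Te^{-L}\le\delta/2.$$

On $\mathcal E$ we have $E_1=E_4=0$ and $\psi(Y_{kr}(-\sqrt L))\le8\sqrt{L/(h2^r)}$. Thus $E_2\le C$. Splitting the levels at $2^r=h/L$ and using (8),
$$E_3\le8\sqrt{L/h}\Big(3\sum_{r:2^r\le h/L}2^{r/2}+(M-1)\sqrt{L/h}\Big)\le C .$$
So $\Gamma\le C$ on $\mathcal E$.

*Relaying.* Markov's inequality on disjoint time windows gives $\mathbb P(\theta>2\tau m)\le2^{-m}$ for integers $m\ge1$. Hence $\max_{b\le M}\theta_b\le C\tau L$ with probability at least $1-\delta/2$. Substituting in (10) proves the bound.

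*Averaging.* Each $W_t$ preserves averages, and $\mathbb E\|W_tv\|_2^2\le\rho\|v\|_2^2$ for $v\perp\mathbf 1$. Sums are used before time $T$ only if $B\le T$, in which case report entries lie in $[0,T]$. Fix one entry of one phase in the run with exact sums. After $d$ averaging steps, some agent has error at least $1/(2N)$ with probability at most $4N^3T^2\rho^d$. Otherwise rounding recovers the exact sum at every agent.

For phase 0, if $v$ has not reached $i$ by round $d$, then $[W_d\cdots W_1]_{iv}=0$. This entry differs by $1/N$ from the average of its column. Markov's inequality and a union bound over $v$ give $\mathbb P(\theta>d)\le N^3\rho^d$.

The actual run agrees with the exact run until one of these failures occurs. Their total probability is at most $5nKN^3T^3\rho^d\le\delta/2$. After a failure the agents may act arbitrarily. If none occurs, $R_T\le Nd+N(B+d)\Gamma$. Since $d\le CL/(1-\rho)$, the bound follows. ∎

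### A.3 Regret Bound in the Pareto Setting

**Proof of Corollary 3.** Here each $\ell_k$ is a scalar. Let arm $*$ minimize it. For $\epsilon>\ell_k-\ell_*$, the first coordinate of $\mu_k+\epsilon\mathbf 1$ exceeds that of every mean. Hence $\Delta_k\le\ell_k-\ell_*$, so $\mathbb E\,\mathrm{Reg}_T\le\mathbb ER_T$. This proves (a).

For (b), we have $h\ge L$, and the event $\mathcal E$ above has probability at least $1-1/T$. On $\mathcal E$, in each phase $2\le b\le M$,
$$\ell_k^-\le\ell_k\le\ell_k^+,\qquad\ell_k^+-\ell_k^-\le\eta_k:=4\sqrt{L/(h2^{r_k})}.$$
Let $f_b=\eta_*$ if $*$ is saturated, and $f_b=0$ otherwise. Mass can always be moved to $\beta_*$, and it can be moved to $\alpha_*$ if $*$ is unsaturated. So every column in use is at most $\ell_*+f_b$.

It follows that $\beta_k>0$ implies $\Delta_k\le f_b$, and $\alpha_k>0$ implies $\Delta_k\le\eta_k+f_b$. Therefore
$$\sum_kq_k^b\Delta_k\le2f_b+\sum_k\alpha_k\Delta_k\mathbf 1\{\eta_k\ge\Delta_k/2\}.$$
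Arm $*$ is saturated at most once per level, so $\sum_bf_b\le C$. The indicator requires $2^{r_k}\le64L/(h\Delta_k^2)$. Using (8) and $hK=NB$,
$$\mathbb E\sum_{b=1}^M\sum_kq_k^b\Delta_k\le C+\frac{384}{NB}\sum_{k:\Delta_k>0}\frac L{\Delta_k},$$
where phase 1 and the event $\mathcal E^c$ each contribute at most $1$. As in (10), multiply by $N(B+2\tau)\le3NB$ and add $N\tau$. Since $NB\le KL+N\tau+N$, this proves (b). ∎

### A.4 Proof of the Lower Bounds

In both constructions, all $D$ coordinates of a reward equal one Bernoulli variable, so the preferences play no role. Expected regret is continuous in the Bernoulli parameters. The worst-case regret is therefore bounded below in the same way if the local means must be distinct, as in [1].

**Proof of Theorem 4(a).** Let $\epsilon=\frac14\min\{1,\sqrt{nK/(NT)}\}$. In instance $0$, every pull returns $0$ with probability $1/(2n)$, and returns $1$ otherwise. In instance $k$, the probability of $0$ on arm $k$ is lowered to $(1-\epsilon)/(2n)$.

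On $[0,1/(2n)]$, the derivative of $(1-x)^n$ is at most $-n/2$. So in instance $k$,
$$\mathrm{gap}(q)\ge\epsilon(1-q_k)/4 .$$
Choose an arm $k$ whose expected number of pulls in instance $0$ is at most $NT/K$. The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, so each pull of $k$ contributes at most $2\epsilon^2/n$. By the chain rule, the laws of the full history satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le2\epsilon^2NT/(nK)$.

By Pinsker's inequality, the expected fraction of pulls on arm $k$ in instance $k$ is at most
$$\frac1K+\epsilon\sqrt{\frac{NT}{nK}}\le\frac34.$$
Thus $\mathbb ER_T\ge NT\epsilon/16$, which is the first claim. For $n=1$, expected Pareto regret equals $\mathbb ER_T$ on these instances, which gives the second. ∎

**Proof of Theorem 4(b).**

*Step 1: regret from unheard agents.* We claim that for every $U\subseteq V$ with $1\le|U|\le K-1$, some instance has
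$$\mathbb ER_T\ge\frac14\sum_i\mathbb E\min\{T,\theta(U,i)\}.\tag{11}$$
Fix a surjection $f:[K-1]\to U$, and draw a uniform permutation $\pi$ of $[K]$. For each $m<K$, agent $f(m)$ always receives $0$ from arm $\pi(m)$. All other rewards are $1$. Arm $\pi(K)$ has global mean $1$, and every other arm has global mean $1-1/N$. Hence
$$\mathrm{gap}(q)=1-\Big(1-\frac{1-q_{\pi(K)}}N\Big)^N\ge\frac{1-q_{\pi(K)}}2 .$$

Condition on the graphs and on all random seeds, and let $t\le\theta(U,i)$. Some $v=f(m)\in U$ has not reached $i$ by round $t-1$. Exchanging $\pi(m)$ and $\pi(K)$ changes only the rewards of $v$, so it leaves $q_i^t$ unchanged. It also changes the optimal arm. Averaged over each such pair of permutations, $q_i^t$ puts mass at most $1/2$ on the optimal arm. The average gap is thus at least $1/4$. Summing over $i$ and $t$ proves (11).

*Step 2: choosing $U$.* Fix an agent $o$. Partition $V$ into $g=\lceil N/(K-1)\rceil$ nonempty sets $U_1,\dots,U_g$ of size at most $K-1$. Let $s$ be the least nonnegative integer such that
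$$\mathbb P(\theta(U_l,o)>2s)\le\tfrac12\quad\text{for all }l.$$
Since $N\ge2$, we have $s\ge1$. By minimality, some $l$ has $\mathbb P(\theta(U_l,o)>2s-2)>1/2$.

Reversing a finite graph sequence preserves its law and reverses reachability. In particular, $\theta(\{i\},o)$ and $\theta(\{o\},i)$ have the same law. Routing from $U_l$ to $o$ through $i$ in two windows of $s-1$ rounds gives, for every $i$,
$$\tfrac12<\mathbb P(\theta(U_l,i)\ge s)+\mathbb P(\theta(\{o\},i)\ge s).$$
So either $U=U_l$ or $U=\{o\}$ satisfies $\sum_i\mathbb P(\theta(U,i)\ge s)\ge N/4$. By (11), some instance has
$$\mathbb ER_T\ge N\min\{T,s\}/16 .$$

*Step 3: showing $\tau\le C\kappa s$.* Flooding is complete once everyone has reached $o$ and $o$ has then reached everyone. By reversal, these two stages have the same law. Hence $\tau\le2\,\mathbb E\theta(V,o)$.

Disjoint windows and a union bound give $\mathbb P(\theta(V,o)>2sm)\le g2^{-m}$ for integers $m\ge0$. Summing over $m$,
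$$\tau\le4s(\log_2g+3)\le Cs\log(2+N/K).$$

If $p=1$, the times are deterministic. Then $\theta(V,o)\le2s$ and $\tau\le4s$.

Finally, suppose $\mathcal G$ is complete. Let $Q$ be the number of agents that $o$ reaches by round $2s$. By reversal, each agent is reached with probability at least $1/2$, so $\mathbb EQ\ge(N+1)/2$. The expected size of the reached set grows by a factor of at most $1+Np$ per round, so $\mathbb EQ\le e^{2sNp}$. It follows that
$$\frac{1+\log N}{Np}\le Cs.$$
Since $Q\le N$, we also have $\mathbb P(Q\ge N/4)\ge1/3$. Thus $o$ reaches at least $N/4$ agents within $6s$ rounds in expectation. After that, some agent remains unreached for $t$ further rounds with probability at most $Ne^{-tNp/4}$. Therefore
$$\tau\le2\Big(6s+1+\frac{4(1+\log N)}{Np}\Big)\le Cs .$$
In every case $s\ge c\tau/\kappa$, and Step 2 completes the proof. ∎
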